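# Learning the Spectral Radius of High Dimensional Linear Gaussians: a Sharp Transition at the Unit Circle

Claude

*Autonomous unpublished manuscript*

**Abstract.** Guarantees for learning and concentration in linear systems assume that something is known about the spectrum of the transition matrix. We determine how long a single trajectory must be to verify such an assumption, with no restriction on the Jordan structure. Consider deciding between $\rho(A)\le r$ and $\rho(A)\ge R$ in dimension $n$, under isotropic Gaussian noise. For fixed $r<R<1$ the minimax trajectory length has exact order $\big(\frac{1-rR}{R-r}\big)^{2n}$, although $A$ itself can be learned from polynomially many samples. Stability is far cheaper. Deciding between $\rho(A)\le1-\gamma$ and $\rho(A)\ge1$ takes
$$\Theta\Big(\frac{n\log n}{\gamma\,(\log\log n)^2}\Big)$$
samples, and deciding between $\rho(A)\le 1-\gamma$ and $\rho(A)\ge1+\gamma$ takes $\Theta(n/\gamma)$. The optimal stability test solves polynomially many eigenvalue problems and needs neither the noise covariance nor a bound on $A$. All lower bounds come from perturbing one row of a single Jordan block of bounded norm.

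## I. Introduction

Naeem [1] observed that a stable system with a large Jordan block behaves for a long time as if it were explosive. He proposed to describe this by the *first contractive hitting time* $\hat k(A)=\min\{k:\|A^k\|<1\}$, and to space samples accordingly (see also [2]). To use this prescription, or any other guarantee for stable systems, one must know that the system is stable, and by what margin. If a stable system can imitate an unstable one, when does the trajectory reveal the difference?

We answer this for all three positions of the threshold relative to the unit circle.

| Hypotheses | Order of the minimax trajectory length |
|---|---|
| $\rho\le r$ against $\rho\ge R$, with $r<R<1$ fixed | $\big(\frac{1-rR}{R-r}\big)^{2n}$ |
| $\rho\le1-\gamma$ against $\rho\ge1$ | $\dfrac{n\log n}{\gamma(\log\log n)^2}$ |
| $\rho\le1-\gamma$ against $\rho\ge1+\gamma$ | $n/\gamma$ |

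The middle line is the main result. Its unusual form has the following explanation. A Jordan block can conceal a unit root in any one of $n^{\Omega(1)}$ frequency bands. The root produces a spectral peak, which stays inconspicuous only if it sits in a dip of polylogarithmic depth. Analyticity forces the dip to have width about $(\gamma/n)\log\log n$. In $T$ steps it therefore yields about $(\gamma T/n)(\log\log n)^2$ nats of evidence, while a search over the bands costs about $\log n$.

Finite-sample identification theory [3], [4] controls $\|\hat A-A\|$. This says little about eigenvalues, since a perturbation of size $\epsilon$ can move them by $\epsilon^{1/n}$ [5]. Exponential lower bounds are known for identification under degenerate noise [6] and for learning to control [7]. Ours holds for an autonomous system whose every coordinate is excited.

The closest works on inferring the spectrum are those of Costa et al. [8] and Wormell [9]. The first studies the distance to instability for Ornstein–Uhlenbeck processes with symmetric drift. The second introduces a sampling pseudospectrum for data-driven matrices, to which our statistic in Section IV is related. Unit root and cointegration tests [10]–[12] examine a prescribed frequency. For finite non-reversible Markov chains, [13] estimates the pseudo-spectral gap in place of the spectral gap. We know of no earlier minimax rate for the spectral radius over general high dimensional matrices.

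Several ingredients are borrowed. Resolvent bounds through Blaschke products are classical (see [14]). Selecting intervals on which a band-limited function obeys a Remez inequality follows Kovrijkine [15]. Gaussian smoothing of a lower tail event is used in [16], and truncated second moments are standard in detection theory [17].

Section II states the theorem, and Section III gives two algebraic lemmas. Section IV treats thresholds inside the unit disc. Sections V and VI prove the upper and lower bounds on the circle, and Section VII treats thresholds outside it. Section VIII lists what remains open.

## II. Notation and Preliminaries

*Notation.* We write $|\cdot|$, $\|\cdot\|$, $\|\cdot\|_F$ and $\|\cdot\|_*$ for the Euclidean, operator, Frobenius and nuclear norms. The $L^p$ norm for the uniform probability measure on $|z|=\varrho$ is $\|f\|_{p,\varrho}$. The letters $c,K$ and the symbols $\lesssim,\asymp$ refer to absolute constants. Throughout, $n$ exceeds an absolute constant $n_0$, and
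$$\nu=\log n,\qquad \ell=\log\log n .$$

*The problem.* We observe $x_1,\dots,x_T$ from
$$x_{t+1}=Ax_t+w_t,\qquad x_0=0,\qquad w_t\ \text{i.i.d. }\mathcal N(0,\Sigma),$$
where $\Sigma=I_n$ unless stated otherwise. The law of the data is $\mathbb P_A$. For $0\le r<R\le2$, let $T_n(r,R)$ be the least $T$ for which some test decides between $\rho(A)\le r$ and $\rho(A)\ge R$ correctly with probability at least $0.9$, for every such real $A$ with $\|A\|\le7$.

**Theorem 1.** *Let $n\ge n_0$ and $0<\gamma\le1$.*

*(a) If $r<R<1$ and $b=\frac{R-r}{1-rR}$, then*
$$\frac{b^{-2n}-1}{2(1-R^2)}\le T_n(r,R)\le \frac{K\,b^{-2n}}{(1-R)^2}+C_r\,n^5 .$$

*(b) On the unit circle,*
$$T_n(1-\gamma,1)\asymp \frac{n\log n}{\gamma(\log\log n)^2}.$$

*(c) $T_n(1-\gamma,1+\gamma)\asymp n/\gamma$. Moreover, $n/4\le T_n(r,R)\le C_{r,R}\,n$ whenever $R>1$.*

*The tests for (a), (b) and the first claim of (c) need no bound on $\|A\|$. The latter two also work for every unknown $\Sigma\succ0$.*

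We use the following standard facts.

**(F1)** A nonnegative quadratic form $Q\not\equiv0$ of a centered Gaussian vector satisfies $\mathbb P(Q\le\delta\,\mathbb EQ)\le\sqrt{e\delta}$.

**(F2)** [18] For independent Hermitian $n\times n$ matrices $X_j$ and $s>0$,
$$\mathbb P\Big(\lambda_{\max}\big(\textstyle\sum X_j\big)\ge t\Big)\le n\exp\Big(-st+\lambda_{\max}\big(\textstyle\sum\log\mathbb Ee^{sX_j}\big)\Big).$$

**(F3)** [15, Lemma 1] Let $I\ni\omega_0$ be a real interval of length $\delta$. Let $\varphi$ be entire, with $|\varphi|\le\Xi|\varphi(\omega_0)|$ on the disc $|\omega-\omega_0|\le4\delta$, where $\Xi\ge2$. Then $|\varphi|\ge\Xi^{-K}|\varphi(\omega_0)|$ on $I$ outside a set of length at most $\delta/4$.

**(F4)** [19] Let $w,w'$ be independent standard Gaussian vectors and $w^s=sw+\sqrt{1-s^2}\,w'$. For bounded, locally Lipschitz $U,V$ with square integrable gradients,
$$\operatorname{Cov}(U(w),V(w))=\int_0^1\mathbb E\langle\nabla U(w),\nabla V(w^s)\rangle\,ds .$$

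**(F5)** If $\mu$ has density proportional to $e^{-v^*Wv}$ on $\mathbb C^n$ and $\mathcal B=-\mathcal B$, then $\mu(u+\mathcal B)\ge e^{-u^*Wu}\mu(\mathcal B)$.

Finally, a successful test forces total variation distance at least $0.8$ between any mixtures of the two hypotheses. By Pinsker's inequality, it forces relative entropy at least $1$.

## III. Eigenvalues, Resolvents and Jordan Blocks

Suppose $\rho(A)\le r<1$ and $\Sigma\succ0$. Let $P=\sum_kA^k\Sigma (A^\top)^k$, and put
$$\tilde A=P^{-1/2}AP^{1/2},\qquad \tilde B=P^{-1/2}\Sigma^{1/2},\qquad H_k=\tilde A^k\tilde B .$$
Then $\tilde A\tilde A^\top+\tilde B\tilde B^\top=I$ and $\sum_k H_kH_k^\top=I$. In these *whitened coordinates*, $x_t=\sum_{k<t}H_kw_{t-1-k}$ with standard Gaussian $w_t$. With $\lambda_i$ the eigenvalues of $A$, define
$$F(z)=(z-\tilde A)^{-1}\tilde B=\sum_{k\ge0}H_kz^{-k-1},\qquad \beta(z)=\prod_{i=1}^n\frac{z-\lambda_i}{1-\bar\lambda_iz}.$$

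**Lemma 2.** *For $r<|z|<1$,*
$$\|F(z)\|_F^2\le\frac{|\beta(z)|^{-2}-1}{1-|z|^2},\qquad |\beta(z)|\ge\Big(\frac{|z|-r}{1-r|z|}\Big)^n .$$
*For $|z|=1$, $\|F(z)\|_F^2\le n\frac{1+r}{1-r}$.*

*Proof.* Expanding both products gives
$$(I-\bar z\tilde A)(I-\bar z\tilde A)^*-(z-\tilde A)(z-\tilde A)^*=(1-|z|^2)\tilde B\tilde B^\top .$$
Multiply by $(z-\tilde A)^{-1}$ on the left and by its adjoint on the right, and take determinants:
$$|\beta(z)|^{-2}=\det\big(I+(1-|z|^2)FF^*\big)\ge1+(1-|z|^2)\|F\|_F^2 .$$
Each factor of $|\beta(z)|$ is smallest at $\lambda_i=rz/|z|$. The last claim follows by letting $|z|\to1$. ∎

Let $J$ be the $n\times n$ matrix with $r$ on the diagonal and $4$ on the superdiagonal.

**Lemma 3.** *Let $g$ be a real polynomial in $1/(z-r)$ of degree at most $n$ with no constant term. There is $h\in\mathbb R^n$ such that the row vector $G(z)=h^\top(z-J)^{-1}$ has last entry $g$. The matrix $A=J+e_nh^\top$ satisfies*
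$$\det(z-A)=(z-r)^n(1-g(z)).$$
*If $r<1$ and $1\le\varrho\le2$, then*
$$|h|\le2\|g\|_{1,1},\qquad \|G\|_{2,\varrho}\le2\|g\|_{2,\varrho},\qquad |G(z)|\lesssim|g(z)|+|h|\ \text{ on }|z|=\varrho,\tag{1}$$
$$\mathrm{KL}(\mathbb P_J\|\mathbb P_A)\le\tfrac T2\varrho^{2T}\|G\|_{2,\varrho}^2,\qquad \mathrm{KL}(\mathbb P_A\|\mathbb P_J)\le\tfrac T2\varrho^{2T}\Big\|\frac G{1-g}\Big\|_{2,\varrho}^2,\tag{2}$$
*where the last bound requires $\varrho>\rho(A)$.*

*Proof.* The last entry of $G$ is $\sum_ih_i4^{n-i}(z-r)^{i-n-1}$, which determines $h$. The rank-one update formulas give the determinant and also $h^\top(z-A)^{-1}=G/(1-g)$.

The entries satisfy $G_{i-1}=((z-r)G_i-h_i)/4$. Thus $G_i$ consists of the negative powers in the Laurent series of $((z-r)/4)^{n-i}g$, and $h_i$ is the coefficient of $1/z$ in that series. The bounds (1) follow, because $|z-r|/4$ is at most $3/4$ on $|z|=\varrho$ and at most $1/2$ on $|z|=1$.

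Each relative entropy equals $\frac12\sum_{t<T}\mathbb E|h^\top x_t|^2$, the expectation being under its first argument. Parseval's identity on $|z|=\varrho$ gives (2). ∎

## IV. Thresholds Inside the Unit Disc

### A. Lower bound in Theorem 1(a)

The Laguerre functions
$$\phi_k(z)=\frac{\sqrt{1-r^2}}{z-r}\Big(\frac{1-rz}{z-r}\Big)^k,\qquad 0\le k<n,$$
are orthonormal on the unit circle, and
$$\kappa:=\sum_{k<n}\phi_k(R)^2=\frac{b^{-2n}-1}{1-R^2}\ge1 .$$
Apply Lemma 3 to $g=\kappa^{-1}\sum_k\phi_k(R)\phi_k$. Since $g(R)=1$, the matrix $A$ has the eigenvalue $R$. Since $\|g\|_{2,1}^2=1/\kappa$, we have $\|A\|\le7$ and $\mathrm{KL}(\mathbb P_J\|\mathbb P_A)\le2T/\kappa$. Hence $T_n(r,R)\ge\kappa/2$. ∎

The same pair shows that the hitting time of [1] is hard to learn, even approximately.

**Corollary 4.** *Let $\alpha\ge2$. Among stable matrices of norm at most $7$, deciding between $\hat k=n$ and $\hat k>\alpha n$ requires $T\ge\frac12e^{n/\alpha}$.*

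*Proof.* Take $r=0$ and $R=e^{-1/(2\alpha)}$. Then $\hat k(J)=n$, $\kappa\ge e^{n/\alpha}$ and $g=\kappa^{-1}\sum_{l=1}^nR^{-l}z^{-l}$. As $|g|<1$ for $|z|>R$, we have $\rho(A)=R$.

Write $1/(1-g)=\sum_tv_tR^tz^{-t}$. Then $v_t\ge1/\kappa\ge R^{2n}/n$ for $0\le t\le n$, and each later $v_t$ is a convex combination of the previous $n$. So for $n\le k\le\alpha n$,
$$(A^k)_{1n}=4^{n-1}v_{k+1-n}R^{k+1-n}\ge4^{n-1}e^{-n}/n\ge1 .$$
For $k<n$ we have $\|A^k\|\ge4^k$, because $A\ge J\ge0$ entrywise. ∎

### B. Upper bound in Theorem 1(a)

Let $T=2m$. Let $\Gamma_1$ and $\Gamma_2$ be the sums of $x_tx_t^\top$ over $t<m$ and over $m\le t<2m$. Let $\hat A$ be the least squares estimate from the second half, and put $V=\Gamma_1^{-1/2}\Gamma_2\Gamma_1^{-1/2}$ and $\delta=c/n$. Decide $\rho(A)\le r$ exactly when
$$\|V-I\|\le\delta\quad\text{and}\quad\inf_{|z|\ge R}\sigma_{\min}\big((\hat A-z)\Gamma_1^{1/2}\big)>11 .$$

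*A Gaussian coupling.* Put $v_t=\Gamma_1^{-1/2}x_t$ and $S=\sum_{m\le t<2m}w_tv_t^\top$, so that $(\hat A-A)\Gamma_1^{1/2}=SV^{-1}$. Stop the sums $S$ and $V=\sum v_tv_t^\top$ just before the latter ceases to be $\preceq(1+\delta)I$. This rule is predictable. Call the stopped sums $S',V'$. With $Z'$ an independent standard Gaussian matrix, set
$$Z=(1+\delta)^{-1/2}\big[S'+Z'((1+\delta)I-V')^{1/2}\big].$$

For every matrix $\Theta$, the variable $\exp(\langle\Theta,S'\rangle-\frac12\operatorname{tr}\Theta V'\Theta^\top)$ has mean one given the first half. Hence $Z$ is a standard Gaussian matrix independent of $\Gamma_1$. If $\|V-I\|\le\delta$, no stopping occurs, and
$$\|SV^{-1}-Z\|\lesssim\delta\|Z\|+\sqrt\delta\,\|Z'\| .$$
For small $c$, this error is at most $1$ outside an event of probability $0.01$. All of this holds for every $A$.

*Suppose $\rho(A)\ge R$.* Let $u^*A=\lambda u^*$ with $|u|=1$ and $|\lambda|\ge R$, and put $Y=(A-\lambda)\Gamma_1^{1/2}+Z$. Let $U$ be the real span of $\operatorname{Re}u$ and $\operatorname{Im}u$, of dimension $d\le2$.

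The $n-d$ rows of $Y$ along $U^\perp$ annihilate a complex subspace of dimension $d$, which can be chosen independently of $u^*Z$. It contains a unit vector $v$ with $Yv$ parallel to $u$. Then $\mathbb E|Yv|^2=\mathbb E|u^*Zv|^2\le d$. So $\sigma_{\min}(Y)\le10$ with probability at least $0.98$, and the test errs with probability at most $0.03$.

*Suppose $\rho(A)\le r$.* By Lemma 2, the covariance of the whole whitened trajectory has norm at most $C_rn$. Cauchy's estimate on $|z|=(1+r)/2$ and $\sum\|H_k\|_F^2=n$ give
$$\sum_t\|\tilde A^t\|_F^2=\sum_k(k+1)\|H_k\|_F^2\le C_rn^2 .$$
These two bounds control the variance and the bias of the Gram matrices:
$$\mathbb E\big\|P^{-1/2}\Gamma_iP^{-1/2}/m-I\big\|_F^2\le C_r\big(n^3/m+n^4/m^2\big).$$
For $m\ge C_rn^5$ we thus have $\|V-I\|\le\delta$ and $\Gamma_1\succeq mP/2$ with probability $0.99$.

Condition on $\Gamma_1\succeq mP/2$. Put $E(z)=\Gamma_1^{-1/2}(z-A)^{-1}$, so that $\|E\|_F^2\le2\|F\|_F^2/m$. With $A'=A+Z\Gamma_1^{-1/2}$, define
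$$\Delta(z)=\det(I-ZE(z))=\frac{\det(z-A')}{\det(z-A)},\qquad N(z)=\frac{\Gamma_1^{-1/2}\operatorname{adj}(z-A')}{\det(z-A)} .$$
Then $N/\Delta$ is the inverse of $(z-A')\Gamma_1^{1/2}$, and $N=-(\nabla_Z\Delta)^\top$. The $k\times k$ minors of $Z$ are orthogonal multilinear polynomials with second moment $k!$. Expanding $\Delta$ in them and using the Cauchy–Binet formula gives
$$\mathbb E\big(|\Delta-1|^2+\|N\|_F^2\big)\le\sum_{k\ge1}(1+k)\|E\|_F^{2k}.$$

Let $m\ge Kb^{-2n}/(1-R)^2$. On $|z|=(1+R)/2$, Lemma 2 gives $\|E\|_F^2\le1/2$, and hence
$$\mathbb E\,|\beta|^2\big(|\Delta-1|^2+\|N\|_F^2\big)\lesssim\frac1{m(1-R)} .$$
The functions $\beta(\Delta-1)$ and $\beta N$ are analytic in the entire unit disc. By subharmonicity, the expected supremum of the same expression over $|z|=R$ is $\lesssim1/(m(1-R)^2)$.

On $|z|=R$ we have $|\beta|\ge b^n$. So, with probability $0.99$, $|\Delta-1|+\|N\|\le1/30$ on that circle. The maximum principle extends this to $|z|\ge R$. Therefore $\sigma_{\min}((z-A')\Gamma_1^{1/2})\ge29$ there, and the test is correct with probability at least $0.97$. ∎

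**Remark 5.** By Theorem 1(a) and monotonicity in $R$, $T_n(1/2,1-\eta)$ is polynomial in $n$ exactly when $\eta=O(\log n/n)$.

## V. Deciding Stability from a Single Trajectory

### A. The test

Keep every $\lceil1/\gamma\rceil$-th state. The result is a linear system with matrix $A^{\lceil1/\gamma\rceil}$ and a positive definite noise covariance. It therefore suffices to decide between $\rho(A)\le1/2$ and $\rho(A)\ge1$ from $O(n\nu/\ell^2)$ samples, for unknown $\Sigma\succ0$.

For a small constant $c_1$ and a large constant $K_1$, set
$$N=2\Big\lceil\frac n{c_1\ell}\Big\rceil,\qquad q=8\Big\lceil\frac{K_1\nu}\ell\Big\rceil,\qquad T=Nq .$$
Implied constants in this section do not depend on $c_1$ or $K_1$.

We use the frequencies $\omega_j=2\pi(j+\frac12)/T$, $0\le j<T$, and the unitary transform $\hat e_j=T^{-1/2}\sum_{t=0}^{T-1}e_te^{-i\omega_jt}$. Let $\mathcal Z$ be the set of points of $T^{-1}(\mathbb Z+i\mathbb Z)$ in the closed unit disc. For $u\in\mathbb C^n$ and $\zeta\in\mathcal Z$, put
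$$e_t=u^*(x_t-\zeta x_{t+1}),\qquad D_j=T|1-\zeta e^{i\omega_j}| .$$
Note that
$$\#\{j:D_j\le s\}\lesssim1+s\qquad(s\ge0).\tag{3}$$
The statistic is
$$\mathsf S=\min_{\zeta\in\mathcal Z}\ \min_{u\ne0}\ \frac{T^2\sum_j(1+D_j)^{-3/2}|\hat e_j|^2}{\sum_{T/2<t\le T}|u^*x_t|^2}.$$
It requires $O(T^2)$ generalized eigenvalue problems and is invariant under changes of basis. It is a frequency-weighted relative of the Sargan–Bhargava ratio [10]. **Declare the system stable when $\mathsf S>\nu^{1/4}$.**

**Theorem 6.** *If $\rho(A)\ge1$, then $\mathbb P(\mathsf S>s)\lesssim s^{-1/3}$.*

*Proof.* Let $u^*A=\lambda u^*$ with $|\lambda|\ge1$ and $u^*\Sigma u=1$, and put $y_t=u^*x_t$. Then $\mathbb E|y_t|^2$ is increasing and at least $t$. Choose $\zeta\in\mathcal Z$ within $2/T$ of $1/\lambda$, so that
$$e_t=-\lambda^{-1}u^*w_t+(\lambda^{-1}-\zeta)y_{t+1}.$$
By (3), $\sum_j(1+D_j)^{-3/2}\lesssim1$. The numerator thus has mean $\lesssim T^2+\sum_{t\le T}\mathbb E|y_t|^2$, which is at most a constant times the mean of the denominator. Apply Markov's inequality to the numerator, and (F1) with $\delta=s^{-2/3}$ to the denominator. ∎

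### B. Stable systems pass the test

**Theorem 7.** *Uniformly over $\rho(A)\le1/2$ and $\Sigma\succ0$, we have $\mathsf S\ge\nu^{2/5}$ with probability $1-o(1)$.*

*Proof.* Work in whitened coordinates, and set
$$L=8n,\qquad \varepsilon=n/T=\nu^{-1+o(1)},\qquad \theta=\nu^{-1/100}.$$
Divide $[0,2\pi]$ into $N$ arcs of length $\delta=2\pi/N$. Each arc contains $q=\nu^{1-o(1)}$ of the frequencies and lies in the upper or the lower half circle. For a set $\mathcal S$ of arcs, $j\in\mathcal S$ means that $\omega_j$ lies in one of them.

**Step 1: independent frequencies.** Lemma 2 and Cauchy's estimate on $|z|=3/4$ give $\|H_k\|_F\le2(3/4)^k(5/2)^n$. Hence $\sum_{k\ge L}\|H_k\|_F\le8e^{-n}$. Put
$$B(\omega)=\sum_{k<L}H_ke^{-i(k+1)\omega},\qquad B_j=B(\omega_j).$$
By Lemma 2 and Parseval's identity,
$$\|B(\omega)\|_F^2\le4n,\qquad (T-1)I\preceq\sum_jB_jB_j^*\preceq TI .\tag{4}$$

Extend the noise by $w_{t-T}=-w_t$, and let $x_t^\circ=\sum_{k<L}H_kw_{t-1-k}$. Then $\hat x^\circ_j=B_j\hat w_j$. Within either half circle, the $\hat w_j$ are independent standard complex Gaussian vectors. By Markov's inequality, with probability $1-o(1)$,
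$$\sum_{t=L}^T|x_t-x_t^\circ|^2\le e^{-n},\qquad \sum_{t=0}^T\big(|x_t|^2+|x^\circ_t|^2\big)\le n^4 .$$

On this event, for $|u|=1$, replacing $x$ by $x^\circ$ changes $\hat e_j$ by an exponentially small term plus $\sum_{t<L}\kappa_te^{-i\omega_jt}$, where $\sum|\kappa_t|\le n^4$. On each arc, this sum differs from its Taylor polynomial in $\omega$ of degree less than $q/8$ by at most
$$n^4(8eL\delta/q)^{q/8}\le n^{4-K_1+o(1)} .$$
Take $K_1\ge15$. Then for every unit $u$, every $\zeta$ and every arc $I$, there is a polynomial $\pi_I$ of degree less than $q/8$ with
$$\hat e_j=(1-\zeta e^{i\omega_j})\,u^*B_j\hat w_j+\pi_I(\omega_j)+O(n^{-10}),\qquad\omega_j\in I.\tag{5}$$

**Step 2: the denominator.** Let $\xi_j=B_j\hat w_j/\sqrt T$, so that $\mathbb E|\xi_j|^2\le4\varepsilon$. For $s=1/(16\varepsilon)$ we have $\mathbb Ee^{2s|\xi_j|^2}\le2$. The Cauchy–Schwarz inequality gives
$$\mathbb Ee^{s\xi_j\xi_j^*}\preceq I+s\,\mathbb E\big[e^{s|\xi_j|^2}\xi_j\xi_j^*\big]\preceq I+2s\,\mathbb E\xi_j\xi_j^* .$$
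Apply (F2) to each half circle. With probability $1-o(1)$, every unit $u$ satisfies
$$\sum_{T/2<t\le T}|u^*x_t|^2\lesssim T(1+\varepsilon\nu)=T\nu^{o(1)}.\tag{6}$$

**Step 3: choosing arcs for a direction.** This step is deterministic. Fix a unit vector $u$. Put $a(\omega)=u^*B(\omega)$ and $m_I=\max_I|a|$, and let $d(I,I')$ be the cyclic distance between the indices of two arcs.

Call $I$ a *peak* if $m_{I'}\le(1+d(I,I'))\,m_I$ for all $I'$. For any $I'$, an arc $I$ maximizing $m_I/(1+d(I,I'))$ is a peak, by the triangle inequality. It satisfies
$$m_{I'}\le m_I/(1+d(I,I')).\tag{7}$$

For $\tau\in2^{\mathbb Z}$, let $n_\tau$ count the peaks with $\tau/2<m_I\le\tau$. Choose $\tau$ to maximize $\tau^{3/2}n_\tau$. Then $n_{\tau'}\le n_\tau(\tau/\tau')^{3/2}$ for all $\tau'$. Summing (7), first over distances and then over dyadic levels, gives
$$\sum_I\min(m_I,\tau)^2\lesssim\sum_{\text{peaks}}\min(m_I^2,\tau m_I)\lesssim\tau^2n_\tau,\qquad \sum_Im_I^2\lesssim\tau^2n_\tau^{4/3}.\tag{8}$$
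The last bound uses that $n_{\tau'}=0$ when $\tau'>\tau n_\tau^{2/3}$.

Let $\mathcal H=\{I:m_I>\tau\}$. Let $\mathcal S$ consist of at least half of the peaks counted by $n_\tau$, all in one half circle. Put $p=q|\mathcal S|$ and
$$W=I+\sum_{j\notin\mathcal H}B_jB_j^* .$$
By (4), $q\sum_Im_I^2\ge T-1$. Together with (8), this yields
$$|\mathcal H|\lesssim|\mathcal S|,\qquad \tau^2p\gtrsim T|\mathcal S|^{-1/3},\qquad u^*Wu\lesssim\tau^2p.\tag{9}$$
In particular $n^{-1}\le\tau\le n$. We claim also that
$$|u^*B_j|\ge\theta\tau\quad\text{for at least }3p/4\text{ indices }j\in\mathcal S.\tag{10}$$

Let $I\in\mathcal S$, and let $\omega_0\in I$ attain $m_I$. The function $\varphi(\omega)=a(\omega)a(\omega_0)^*/m_I$ is a trigonometric polynomial of degree at most $L$. Since $I$ is a peak, $|\varphi(\omega)|\le m_I(2+|\omega-\omega_0|/\delta)$ on the real line. Apply the maximum principle to $\varphi(\omega)e^{\pm iL\omega}/(\omega-\omega_0\pm i\delta)$ in the two half planes. It gives $|\varphi|\le\Xi m_I$ on $|\omega-\omega_0|\le4\delta$, with
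$$\Xi=15e^{4L\delta}\le15\nu^{101c_1}.$$

Choose $c_1$ so small that, for large $n$, both $\Xi$ and the factor $\Xi^{K}$ in (F3) are at most $\nu^{1/200}$. Then $|\varphi|\ge\nu^{-1/200}m_I$ on three quarters of $I$. Split $I$ into $q$ cells centered at the $\omega_j$. By Cauchy's estimate, $\varphi$ varies by at most $\Xi m_I/q$ on each cell. This proves (10).

**Step 4: a uniform small-ball estimate.** Fix a tuple $(\zeta,\tau,\mathcal S,\mathcal H)$, where $\zeta\in\mathcal Z$ and the other entries arise in Step 3 from some direction.

By (4), $W\succeq TI-\sum_{j\in\mathcal H}B_jB_j^*$. So $W$ has $O(\varepsilon p)$ eigenvalues below $T/2$. Also $\sum_{j\in\mathcal S}B_jB_j^*\preceq W$, since $\mathcal S$ and $\mathcal H$ are disjoint. Computing the trace in an eigenbasis of $W$ gives
$$\sum_{j\in\mathcal S}\|W^{-1/2}B_j\|_F^2\lesssim\varepsilon p .$$
By this and (3), we can discard at most $p/4$ indices of $\mathcal S$ so that the remaining set $\mathcal J$ satisfies
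$$\|W^{-1/2}B_j\|_F^2\lesssim\varepsilon,\qquad D_j\gtrsim p\qquad(j\in\mathcal J).\tag{11}$$

Put $Y(v)=(v^*B_j\hat w_j)_{j\in\mathcal J}$. Let $\mathcal V\subset\mathbb C^{\mathcal J}$ be the space of vectors that, on each arc, have the form $\pi_I(\omega_j)/(1-\zeta e^{i\omega_j})$ with $\deg\pi_I<q/8$. Then $\dim\mathcal V\le p/8$. Both $\mathcal J$ and $\mathcal V$ depend only on the tuple. We claim that
$$\mathbb P\Big(\operatorname{dist}(Y(u),\mathcal V)\le\theta^3\tau\sqrt p\ \text{ for some unit }u\text{ giving }(\tau,\mathcal S,\mathcal H)\Big)\le e^{-p\ell/200}.\tag{12}$$

Let $\mathcal E$ be the random set of $v\in\mathbb C^n$ with the following two properties:

- $|v^*B_j|\ge\theta\tau/2$ for at least $3p/8$ indices $j\in\mathcal J$;
- $\operatorname{dist}(Y(v),\mathcal V)\le2\theta^3\tau\sqrt p$.

Fix $v$ with the first property. The coordinates of $Y(v)$ are independent. By interlacing, the covariance of its projection onto $\mathcal V^\perp$ has at least $p/4$ eigenvalues that are at least $\theta^2\tau^2/4$. Evaluating the Laplace transform of the squared distance at $1/(4\theta^6\tau^2)$ gives
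$$\mathbb P(v\in\mathcal E)\le e^p(16\theta^4)^{p/4}=(2e\theta)^p.\tag{13}$$

Let $\mu$ be the centered complex Gaussian measure with covariance $(\theta^8\tau^2/\varepsilon)W^{-1}$, and let
$$\mathcal B=\Big\{v:\ |Y(v)|\le\theta^3\tau\sqrt p,\ \ \sum_{j\in\mathcal J}|v^*B_j|^2\le\theta^2\tau^2p/32\Big\}.$$
By (11) and a Chernoff bound,
$$\sum_{j\in\mathcal J}|W^{-1/2}B_j\hat w_j|^2\lesssim\varepsilon p\ell$$
outside an event of probability $e^{-p\ell}$. When this holds, the $\mu$-means of $|Y(v)|^2$ and of $\sum_{\mathcal J}|v^*B_j|^2$ are both $O(\theta^8\ell\tau^2p)$. Hence $\mu(\mathcal B)\ge1/2$.

Suppose in addition that some $u$ realizes the event in (12). By (10), $|u^*B_j|\ge\theta\tau$ for at least $p/2$ indices in $\mathcal J$. A vector $v\in\mathcal B$ has $|v^*B_j|>\theta\tau/2$ for at most $p/8$ of them. So $u+\mathcal B\subset\mathcal E$, and (F5) and (9) give
$$\mu(\mathcal E)\ge\tfrac12\exp(-K\varepsilon p/\theta^8)\ge\tfrac12e^{-p}.$$
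But $\mathbb E\mu(\mathcal E)\le(2e\theta)^p$ by (13). The probability in (12) is therefore at most $2(2e^2\theta)^p+e^{-p\ell}$. Since $\theta=e^{-\ell/100}$, this proves (12).

**Step 5: the numerator.** By (9), there are at most $n^{Ks}$ tuples with $|\mathcal S|=s$. For each of them, (12) is at most $n^{-K_1s/25}$. Choose $K_1$ large. Then, with probability $1-o(1)$, none of these events occurs.

Now take any unit $u$ and any $\zeta\in\mathcal Z$. By (5) and (11), the vector $(\hat e_j/(1-\zeta e^{i\omega_j}))_{j\in\mathcal J}$ lies within $n^{-1}$ of $Y(u)+\mathcal V$. Its squared norm is thus at least $\theta^6\tau^2p/4$. Using (11) and (9),
$$T^2\sum_j(1+D_j)^{-3/2}|\hat e_j|^2\gtrsim\sqrt p\;\theta^6\tau^2p\gtrsim\theta^6\sqrt q\,|\mathcal S|^{1/6}\,T\ge T\nu^{0.44-o(1)}.$$
Dividing by (6) completes the proof. ∎

Theorems 6 and 7 prove the upper bound in Theorem 1(b).

## VI. Hiding a Unit Root in a Jordan Block

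Put $r=1-\gamma$, and for a small constant $c_2$ set
$$T=\Big\lfloor\frac{c_2n\nu}{\gamma\ell^2}\Big\rfloor,\quad k=\lceil2\ell\rceil,\quad m=\Big\lfloor\frac n{2k+2}\Big\rfloor,\quad\sigma=\frac\gamma m,\quad M=\lceil n^{1/10}\rceil .$$
All estimates below are uniform in $\gamma$. The next theorem gives the lower bound in Theorem 1(b).

**Theorem 8.** *There are real matrices $A_1,\dots,A_M$ with $\|A_j\|\le7$ and $\rho(A_j)=1$ such that $\frac1M\sum_j\mathbb P_{A_j}$ is within total variation distance $1/2$ of $\mathbb P_J$.*

*Proof.* **Step 1: construction.** Consider the analytic Fejér kernel
$$\Lambda(\xi)=\frac1m\Big(1+2\sum_{l=1}^{m-1}\big(1-\tfrac lm\big)\xi^l\Big)=\frac1m\Big(\frac{1+\xi}{1-\xi}-\frac{2\xi(1-\xi^m)}{m(1-\xi)^2}\Big).$$
It has $\Lambda(1)=1$, and on the closed unit disc it satisfies
$$\operatorname{Re}\Lambda\ge0,\quad|\Lambda|\le\min\Big(1,\frac4{m|1-\xi|}\Big),\quad|\Lambda'|\le m,\quad|1-\Lambda|\gtrsim\min(1,m|1-\xi|).\tag{14}$$
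The closed form also gives $|\Lambda'|\lesssim1/m$ when $|1-\xi|\ge1/2$.

Only the last inequality in (14) needs comment. We have $1-\Lambda=(1-\xi)\sum_{l<m}t_l\xi^l$, where $t_l\ge0$ and $\sum t_l\asymp m$. If $m|1-\xi|\le1/2$, every $\operatorname{Re}\xi^l$ is at least $1/2$, and the inequality follows. Otherwise the average of $\xi^l$ over $0\le l\le m/2$ has modulus at most $1-c$. The coefficients of $\Lambda$ sum to one and are at least $1/m$ on that range, so $|\Lambda|\le1-c/2$.

Let $Q=(1-\Lambda)(1+\Lambda)^k$. Its only zero in the closed disc is $\xi=1$. The first factor will create the unit root, and the second the dip around it.

The map
$$\xi(z)=\frac{1-rz}{z-r}=-r+\frac{1-r^2}{z-r}$$
sends $\{|z|\ge1\}\cup\{\infty\}$ onto the closed unit disc. Take points $\xi_1,\dots,\xi_M$ on the unit circle with equally spaced arguments in $[\pi/6,\pi/3]$, and define $z_j$ by $\xi(z_j)=\xi_j$. Set
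$$Q_j(\xi)=Q(\xi\bar\xi_j)\,Q(\xi\xi_j),\qquad 1-g_j(z)=\frac{Q_j(\xi(z))}{Q_j(-r)} .$$
The polynomial $Q_j$ is real and has degree at most $n$. Lemma 3 gives $h_j$, $G_j$ and $A_j$. The only eigenvalues of $A_j$ in $|z|\ge1$ are $z_j$ and $\bar z_j$, so $\rho(A_j)=1$.

**Step 2: pointwise bounds.** Let $\delta_j(z)=\operatorname{dist}(z,\{z_j,\bar z_j\})$. We claim that, for $|z|\ge1$,
$$|g_j|\lesssim2^k\min\Big(1,\frac{k\sigma}{\delta_j}\Big),\qquad\Big|\frac{g_j}{1-g_j}\Big|\lesssim\min\Big(1,\frac{k\sigma}{\delta_j}\Big)+\Big(\frac23\Big)^k\frac\sigma{\delta_j}.\tag{15}$$
Write $\xi=\xi(z)$ and $d=\operatorname{dist}(\xi,\{\xi_j,\bar\xi_j\})$. We have $1\le|\xi_j+r|\le2$ and
$$(1-r^2)|\xi-\xi_j|=|z-z_j|\,|\xi+r|\,|\xi_j+r|.\tag{16}$$
Hence $|\xi+r|/(md)\asymp\sigma/\delta_j$. Also $Q_j(-r)=1+O(k/m)$. There are three cases.

- If $|\xi+r|\le1/4$, then $|Q_j'|\lesssim k/m$ on the segment from $-r$ to $\xi$. So $|g_j|\lesssim k|\xi+r|/m$.
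- If $|\xi+r|>1/4$ and $md\ge40k$, then (14) gives $Q_j(\xi)=1+O(k/(md))$ and $|Q_j(\xi)|\gtrsim1$.
- If $|\xi+r|>1/4$ and $md<40k$, one factor of $Q_j$ is $1+o(1)$. The other has modulus at most $2^{k+1}$, and its reciprocal is $O(1+(2/3)^k/(md))$. Here we use (14), which gives $|1+\Lambda|\ge1$ always and $|1+\Lambda|\ge3/2$ when $md\le1/2$.

Each case yields (15). From (1) and (15),
$$|h_j|\lesssim2^kk\sigma\log(1/\sigma)\le\sqrt\gamma\,n^{-1+o(1)}.$$
In particular $\|A_j\|\le7$ and $T|h_j|^2\le n^{-1+o(1)}$.

**Step 3: relative entropy.** Use (2) with $\varrho=e^{1/T}$. On that circle $\delta_j\ge1/T$. Integrating (15) and using (1) gives
$$\mathrm{KL}(\mathbb P_{A_j}\|\mathbb P_J)\lesssim k\sigma T+(4/9)^k(\sigma T)^2+T|h_j|^2\lesssim c_2\nu,\tag{17}$$
because $\sigma T\lesssim c_2\nu/\ell$ and $(4/9)^k\le\nu^{-3/2}$.

**Step 4: the likelihood ratios are almost independent.** Under $\mathbb P_J$, the data are in bijection with the standard Gaussian vector $w\in\mathbb R^{nT}$. Let $\mathcal K_j$ be the linear map $w\mapsto(e_nh_j^\top x_t)_{t<T}$. Then
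$$S_j:=\log\frac{d\mathbb P_{A_j}}{d\mathbb P_J}=\tfrac12w^\top\mathcal D_jw,\qquad\mathcal D_j=\mathcal K_j+\mathcal K_j^\top-\mathcal K_j^\top\mathcal K_j .$$
On $\ell^2(\mathbb Z;\mathbb C^n)$ we have $\mathcal K_j=\mathcal P\mathcal C_j\mathcal P$. Here $\mathcal P$ restricts to the times $0,\dots,T-1$, and $\mathcal C_j$ is the convolution with symbol $e_nG_j$.

Let $\Pi_j$ project onto the frequencies $\{|z|=1:\delta_j(z)\le\gamma n^{-1/2}\}$. It commutes with $\mathcal C_j$. For any convolution $\mathcal C$, both $\|\mathcal P\mathcal C\|_F^2$ and $\|\mathcal C\mathcal P\|_F^2$ equal $T$ times the mean squared Frobenius norm of its symbol. So (1) and (15) give
$$\|\mathcal C_j\|+\|\mathcal C_j\mathcal P\|_F\le n^{o(1)},\qquad\|(I-\Pi_j)\mathcal C_j\mathcal P\|_F\le n^{-1/4+o(1)}.$$

By (16), the frequency sets for $i\ne j$ are at distance $\gtrsim\gamma/M$. Between them the Dirichlet kernel is $O(M/\gamma)$, and each set has measure $O(\gamma n^{-1/2})$. Thus $\|\Pi_i\mathcal P\Pi_j\|\lesssim Mn^{-1/2}$.

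Up to an error of nuclear norm $n^{-1/4+o(1)}$, the product $\mathcal K_i\mathcal K_j$ equals $(\mathcal P\mathcal C_i)(\Pi_i\mathcal P\Pi_j)(\mathcal C_j\mathcal P)$. The latter has nuclear norm at most $n^{-2/5+o(1)}$. The same holds if either or both factors are transposed. Every term of $\mathcal D_i\mathcal D_j$ contains such a product, so
$$\|\mathcal D_i\mathcal D_j\|_*\le n^{-1/4+o(1)}\qquad(i\ne j).\tag{18}$$

**Step 5: truncated second moment.** Put $U_j=\min(e^{S_j},\sqrt M)$, which is a $\sqrt M$-Lipschitz function of $S_j$. Under $\mathbb P_J$ we have $\operatorname{Var}U_j\le\sqrt M$. For $i\ne j$, (F4) and (18) give
$$|\operatorname{Cov}(U_i,U_j)|\le M\sup_s\mathbb E|w^\top\mathcal D_i\mathcal D_jw^s|\le M\|\mathcal D_i\mathcal D_j\|_*=o(1).$$
So $\bar U=\frac1M\sum U_j$ has variance $o(1)$.

Under $\mathbb P_{A_j}$, the negative part of $S_j$ has mean at most $1$. By (17), for small $c_2$,
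$$1\ge\mathbb E_JU_j\ge\mathbb P_{A_j}\big(S_j\le\tfrac12\log M\big)\ge1-\frac{\mathrm{KL}(\mathbb P_{A_j}\|\mathbb P_J)+1}{\frac12\log M}\ge\frac34 .$$
The total variation distance is therefore
$$\mathbb E_J\Big(1-\frac1M\sum_je^{S_j}\Big)_+\le\mathbb E_J|1-\bar U|\le\frac14+o(1).\qquad∎$$

## VII. Thresholds Outside the Unit Disc

We prove Theorem 1(c).

### A. Lower bounds

In Lemma 3 take $g=((R-r)/(z-r))^n$, so that $h=4((R-r)/4)^ne_1$. Then $A$ has the eigenvalue $R$, and $\|A\|\le7$. Since $\|J\|\le6$,
$$\mathrm{KL}(\mathbb P_J\|\mathbb P_A)\le8\cdot4^{-n}\,T^2\,36^T .$$
This is $o(1)$ for $T\le n/4$. It gives the general lower bound, and also the bound $cn/\gamma$ when $\gamma\ge1/20$.

For $\gamma<1/20$, take $r=1-\gamma$, $R=1+\gamma$ and $\varrho=1+20\gamma$. Then $\|g\|_{2,\varrho}^2\lesssim\gamma\,100^{-n}$. For $T\le n/(20\gamma)$, (1) and (2) bound the relative entropy by $Kn(e^2/100)^n=o(1)$.

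### B. Upper bounds

For $T_n(1-\gamma,1+\gamma)$, subsampling as in Section V reduces the problem to $\rho(A)\le1/2$ against $\rho(A)\ge2$, with unknown $\Sigma\succ0$. Put $m=20n$ and $\Gamma=\sum_{t\le m}x_tx_t^\top$. Declare the system explosive when
$$x_{2m}^\top\Gamma^{-1}x_{2m}>2^m .$$

Suppose $\rho(A)\ge2$, and let $y_t=u^*x_t$ for a dominant left eigenvector $u$. The statistic is at least $|y_{2m}|^2/\sum_{t\le m}|y_t|^2$. The ratio of the two means is at least $4^m/m$. By (F1) and Markov's inequality, the test succeeds with probability $1-o(1)$.

Suppose $\rho(A)\le1/2$, and use whitened coordinates. Fix a real unit vector $u$, and put $y_t=u^\top x_t$ and $\chi(z)=\det(z-A)=\sum_l\chi_lz^l$. By the Cayley–Hamilton theorem, $\sum_l\chi_ly_{t+l}$ is a stationary moving average. Its symbol is the polynomial row vector $\chi\,u^\top F$.

This symbol has degree less than $n$, and its $L^2$ norm is at least $2^{-n}$. One of its entries therefore has Mahler measure at least $4^{-n}/\sqrt n$. By the Szegő–Kolmogorov formula, the moving average has one-step prediction variance at least $32^{-n}$.

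Put $\eta=200^{-n}$. Since $\sum|\chi_l|\le2^n$, successive conditioning gives
$$\mathbb P\Big(\max_{t\le4n}|y_t|\le\eta\Big)\le(12^n\eta)^{3n}\le\eta^{3n/2}.$$
With probability $1-o(1)$, $|x_t|\le n^2$ for all $t\le2m$. Take a union bound over an $\eta/(2n^2)$-net of the sphere, of size at most $(6n^2/\eta)^n$. It shows that $\lambda_{\min}(\Gamma)\ge\eta^2/4$ with probability $1-o(1)$. The statistic is then at most $4n^4\,200^{2n}<2^m$.

For general $R>1$, fix $\varrho$ with $\max(1,r)<\varrho<R$. If $\rho(A)\le r$ and $\|A\|\le7$, then $\|(z-A)^{-1}\|\le9^{n-1}(\varrho-r)^{-n}$ on $|z|=\varrho$. Hence $\mathbb E|x_T|^2\le C_{r,R}^n\,\varrho^{2T}$. If $\rho(A)\ge R$, then $\mathbb E|x_T|^2\ge R^{2T-2}$. By (F1) and Markov's inequality, comparing $|x_T|^2$ with $(\varrho R)^T$ succeeds once $T\ge C_{r,R}\,n$. ∎

## VIII. Conclusion and Future Work

The large invariant subspaces studied in [1] do obstruct learning under isotropic excitation. They hide the spectral radius and the first contractive hitting time for exponentially long. They hide the presence of an eigenvalue on or outside the unit circle only for a nearly linear time, whose order Theorem 1 determines.

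We have treated Gaussian noise, a start at the origin and constant confidence, and we have not optimized the constants or $n_0$. The bounds in Theorem 1(a) match for fixed thresholds, but they do not resolve the window in which $R$ tends to $1$ with $n$. That window, non-Gaussian noise, and the value of designed inputs for certifying stability remain open.
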